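# Limit Laws for the Kernel Estimator of Quantile Sensitivities under Mixing and Minimal Bandwidth Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu and Hong [1] stated a central limit theorem for their kernel estimator of a quantile sensitivity when the output is $\phi$-mixing with $\sum\sqrt{\phi(k)}<\infty$ and the bandwidth $\delta_n$ is at least of order $n^{-1/3}$. We determine the asymptotic law of the same estimator, centered at its smoothed target, whenever $\delta_n\to0$ and $n\delta_n\to\infty$. We assume continuity and second-moment conditions, strong mixing with summable square roots of the coefficients, and summability of certain local covariances. All of these follow from the hypotheses of [1]. The law is a scale mixture of normal laws. The mixing disappears if $n\delta_n^2\to\infty$, and this threshold is sharp. It disappears over the whole bandwidth range if visits near the quantile do not cluster. A 1-dependent example shows that the steady-state theorem of [1] is false as stated. We give a confidence interval that is valid when the bias is negligible and the variance is nondegenerate. The results cover the $M/M/1$ queue, which is not $\phi$-mixing.

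**Keywords:** quantile; sensitivity analysis; kernel method; strong mixing; steady-state simulation

## 1. INTRODUCTION

Capital requirements and service guarantees are often expressed through quantiles. When the underlying model is simulated, the derivative of a quantile with respect to a parameter shows which inputs matter and supplies a gradient for optimization. An estimate of this derivative is most useful when its error distribution is known.

Hong [2] expressed the derivative as a conditional expectation at the quantile and estimated it by batching. Kernel estimators were used for portfolios by Gourieroux et al. [3] and for general simulations by Liu and Hong [1]. The main results of [1], Theorems 2 and 4, assert asymptotic normality for independent and for $\phi$-mixing output. They require more than two moments, four derivatives of the kernel and of the densities, and $\inf_n n\delta_n^3>0$.

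Peng et al. [4] later proved strong consistency and a central limit theorem for this estimator and two others in a common framework. Gribkova et al. [5] studied local averages of concomitants in independent samples, and Jiang and Fu [6] extended the batching approach to dependent sequences. The rate $n^{-1/2}$ is attainable with further structure, such as a computable conditional distribution [7] or a quantile regression model [8]. We use only the simulation output.

At a *fixed* point, kernel estimators of mixing sequences can be asymptotically normal as soon as $n\delta_n\to\infty$ [9, 10]. Here the point is the sample quantile, whose error is of order $n^{-1/2}$. Once $\delta_n\ll n^{-1/2}$, the windows around the true and the estimated quantile are typically disjoint, so one cannot be replaced by the other. We know of no earlier limit theorem for this estimator in that range under dependence.

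This article makes three contributions.

1. Under Assumptions 1, 2 and 4 below, which are weaker than the hypotheses of [1], we find the asymptotic law of the centered estimator whenever $\delta_n\to0$ and $n\delta_n\to\infty$ (Theorem 2). This gives a necessary and sufficient condition for normality. With undersmoothing and a nondegenerate variance, it also gives a valid confidence interval.
2. We show that $n\delta_n\to\infty$ cannot be dropped and that normality can fail as soon as $n\delta_n^2$ stays bounded. We also show that under the hypotheses of [1, Theorem 4] there may be no limit distribution at all (Theorem 4).
3. For $\phi$-mixing output and $\delta_n\ge n^{-1/2+\epsilon_0}$, the standardized estimator is asymptotically normal without any mixing rate, given the usual bias conditions and a nondegenerate variance (Theorem 3).

The main new step is Lemma 4. It shows that, given most of the run, the remaining observations spread the sample quantile smoothly at every scale larger than $1/n$. Its proof adapts the Lindeberg method with increasing Gaussian smoothing, as used by Bolthausen [11] and Rio [12]. Upgrading a central limit theorem to a local one by means of a portion of the summands is also a known idea; see Penrose and Peres [13].

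Section 2 sets up the problem. Sections 3 and 4 treat terminating and steady-state simulations. Section 5 shows that the bandwidth conditions are sharp, Section 6 treats a queue, and Section 7 concludes. The lemmas are proved in the Appendix.

## 2. BACKGROUND

Let $L=L(\theta)$ be a simulation output, $D=L'(\theta)$ its pathwise derivative, and $q=q_\alpha(\theta)$ its $\alpha$-quantile, where $0<\alpha<1$. Hong [2] showed that

$$q_\alpha'(\theta)=E[D\mid L=q] \tag{1}$$

under the following conditions: $L$ is almost surely differentiable in $\theta$ and Lipschitz with an integrable constant, $L$ has a continuous density near $q$, $q_\alpha$ is differentiable, and $E[D\mid L=t]$ is continuous at $q$. We write $q'$ for the right side of (1), which is the quantity we estimate.

Let $\{(L_i,D_i),i\in\mathbb Z\}$ be strictly stationary with the marginal law of $(L,D)$, observed for $1\le i\le n$. Let $\hat q$ be the $\lceil n\alpha\rceil$-th order statistic of $L_1,\dots,L_n$. With $\delta=\delta_n$ and $K_i(y)=K((y-L_i)/\delta)$, the estimator of [1] is

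$$\bar V_n=\frac{\sum_{i=1}^nD_iK_i(\hat q)}{\sum_{i=1}^nK_i(\hat q)}. \tag{2}$$

A ratio with zero denominator is set to zero.

**ASSUMPTION 1:** $ED^2<\infty$. On an open interval containing $q$, $L$ has a bounded density $g_0$, and the conditional laws of $D^2$ given $L=t$ are uniformly integrable. The functions $g_j(t)=g_0(t)E[D^j\mid L=t]$, $j=0,1,2$, are continuous at $q$, and $g:=g_0(q)>0$.

**ASSUMPTION 2:** $K$ is absolutely continuous and integrable, $\int K=1$, and $\int (K')^2<\infty$. Both $uK(u)$ and $uK'(u)^2$ tend to $0$ as $|u|\to\infty$.

Both assumptions follow from the hypotheses of [1, Theorem 2]. No joint density of $(L,D)$ is needed, and $K$ may take negative values. The next assumption is used only to evaluate the bias.

**ASSUMPTION 3:** For an integer $d\ge1$, $g_0$ and $g_1$ have $d$ derivatives near $q$, and their $d$-th derivatives are continuous at $q$. Moreover, $\int|u|^d|K(u)|du<\infty$, $|u|^{d+1}K(u)\to0$ as $|u|\to\infty$, and $\int u^jK(u)du=0$ for $0<j<d$.

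Fix a compact interval $\mathcal N$ inside the interval of Assumption 1, with $q$ in its interior. Put $\kappa=|K|+|K'|+1_{[-1,1]}$ and

$$\zeta_i(y)=(D_i-q')K_i(y),\qquad w_i(y)=(1+|D_i|)\,\kappa\Big(\frac{y-L_i}{\delta}\Big),$$

$$V_\delta(y)=\frac{E[D_0K_0(y)]}{EK_0(y)},\qquad \sigma_\infty^2=\frac{g\,g_2(q)-g_1(q)^2}{g^3}\int K^2 .$$

We write $\bar\zeta_i=\zeta_i-E\zeta_i$ and $\imath=\sqrt{-1}$. The letter $C$ denotes constants that do not depend on $n$, $\delta$ or $y$.

We need some elementary estimates. Split each expectation according to whether $L$ lies in the interval of Assumption 1. Change variables in the first part, and use the tail conditions on $K$ in the second. For small $\delta$, uniformly in $y\in\mathcal N$, this gives

$$Ew_0(y)^2\le C\delta,\qquad E|\zeta_0(y)|\le C\delta. \tag{3}$$

It also gives

$$\lim_{R\to\infty}\limsup_{\delta\to0}\sup_{y\in\mathcal N}\delta^{-1}E\big[\zeta_0(y)^2;\ |D_0|>R\text{ or }|L_0-y|>R\delta\big]=0, \tag{4}$$

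and, as $(y,\delta)\to(q,0)$,

$$\delta^{-1}EK_0(y)\to g,\qquad V_\delta(y)\to q',\qquad \delta^{-1}\operatorname{Var}\zeta_0(y)\to g^2\sigma_\infty^2. \tag{5}$$

## 3. TERMINATING SIMULATION

We first record the bias, which does not depend on the dependence structure.

**LEMMA 1:** Suppose that Assumptions 1–3 hold, and let $G=g_1-q'g_0$. As $(y,\delta)\to(q,0)$,

$$V_\delta(y)-q'=\mu_d\delta^d+o(\delta^d)+O(|y-q|),\qquad \mu_d=\frac{(-1)^dG^{(d)}(q)}{d!\,g}\int u^dK(u)du.$$

When $n\delta_n^{2d+1}\to c<\infty$, we put $\mu_\infty=\sqrt c\,\mu_d$.

**THEOREM 1:** Suppose that the observations are independent, Assumptions 1–3 hold, $n\delta_n\to\infty$, and $n\delta_n^{2d+1}\to c<\infty$. Then

$$\sqrt{n\delta_n}\,(\bar V_n-q')\Rightarrow\mu_\infty+\sigma_\infty N(0,1).$$

**PROOF:** Independent observations satisfy Assumption 4 below, and all covariances at nonzero lags vanish. Apply Theorem 2 and (5). □

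**REMARK 1:** For $d=2$ the bias contains the factor $\sqrt c/2$, where [1, Lemma 4] has $c$. The four derivatives assumed in [1] permit $d=4$ and hence the rate $n^{-4/9}$, which is the classical gain from a higher-order kernel. For independent data one can also exploit the conditional independence of concomitants (Bhattacharya [14]). That property is lost in steady state, which is our main concern.

## 4. STEADY-STATE SIMULATION

Let $\mathcal F_k$ and $\mathcal G_k$ be generated by the observations with $i\le k$ and $i\ge k$, respectively. Taking suprema over $A\in\mathcal F_0$ and $B\in\mathcal G_k$, define

$$a(k)=\sup|P(A\cap B)-P(A)P(B)|,\qquad \phi(k)=\sup_{P(A)>0}|P(B\mid A)-P(B)|.$$

Then $a(k)\le\phi(k)$. We use the standard covariance inequalities [15]. If $U$ is $\mathcal F_0$-measurable and $W$ is $\mathcal G_k$-measurable, then, for $p,r\le\infty$ with $1/p+1/r<1$,

$$|\operatorname{Cov}(U,W)|\le Ca(k)^{1-1/p-1/r}\|U\|_p\|W\|_r, \tag{6}$$

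and

$$|\operatorname{Cov}(U,W)|\le2\sqrt{\phi(k)}\,\|U\|_2\|W\|_2. \tag{7}$$

For complex variables, $\operatorname{Cov}(U,W)$ means $E[UW]-EU\,EW$, and bounds are applied to real and imaginary parts.

Dependence between visits to a small window is measured by

$$c_\delta(k)=\delta^{-1}\sup|\operatorname{Cov}(U,W)|.$$

Here the supremum is over $y\in\mathcal N$ and real $U,W$ as above with $|U|\le w_0(y)$ and $|W|\le w_k(y)$.

**ASSUMPTION 4:** $\sum_k\sqrt{a(k)}<\infty$, and $\lim_{R\to\infty}\limsup_{\delta\to0}\sum_{k>R}c_\delta(k)=0$.

**REMARK 2:** By (3) and (7), $c_\delta(k)\le C\sqrt{\phi(k)}$. So the condition $\sum\sqrt{\phi(k)}<\infty$ of [1] implies Assumption 4.

Conditions of the kind usual for strongly mixing data imply it too. Suppose that for some $p>2$, uniformly in $y\in\mathcal N$ and $k\ge1$, we have $Ew_0^p\le C\delta$ and $Ew_0w_k+(Ew_0)^2\le C\delta^2$, and that $\sum(ka(k))^{1-2/p}<\infty$. Monotonicity gives $a(k)=O(k^{-(2p-2)/(p-2)})$, so $\sum\sqrt{a(k)}<\infty$. Also $c_\delta(k)\le C\min\{\delta,(a(k)/\delta)^{1-2/p}\}$. Splitting the sum at $k=\epsilon/\delta$ shows that $\sum_{k\ge1} c_\delta(k)\to0$.

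Since $a(k)$ is nonincreasing, Assumption 4 gives $a(k)=o(k^{-2})$ and $\sum ka(k)<\infty$. By (3), it also gives $\sum_kc_\delta(k)\le C$ for small $\delta$. With $\xi_i=1\{L_i\le q\}-\alpha$, we may therefore define

$$\tau^2=\sum_{k\in\mathbb Z}E\xi_0\xi_k,\qquad v_\delta(y)=\frac1\delta\sum_{k\in\mathbb Z}\operatorname{Cov}(\zeta_0(y),\zeta_k(y)),\qquad \sigma_n(y)=\frac{\sqrt{v_{\delta_n}(y)}}g$$

for $y\in\mathcal N$. We set $v_\delta=0$ outside $\mathcal N$. The functions $v_\delta$ are uniformly bounded for small $\delta$.

### 4.1. The Limit Law

Throughout this subsection, Assumptions 1, 2 and 4 hold, $\delta_n\to0$, and $n\delta_n\to\infty$. For uniformly bounded real coefficients $t_i=t_{n,i}$, let

$$T(y)=(n\delta)^{-1/2}\sum_{i=1}^nt_i\bar\zeta_i(y). \tag{8}$$

The first two lemmas concern deterministic points.

**LEMMA 2:** For all large $n$, every $y\in\mathcal N$ and every interval $I\subset\mathcal N$,

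$$ET(y)^2\le\frac Cn\sum_it_i^2,\qquad \Big\|\sup_{x,x'\in I}|T(x)-T(x')|\Big\|_2\le\frac{C|I|}\delta .$$

The function $\sigma_n$ is Lipschitz on $\mathcal N$ with constant $C/\delta$. For small $|I|$, the number of visits to $I$ by $N$ consecutive observations has variance at most $CN|I|$.

**LEMMA 3:** Let $y_n\to q$. Suppose that $t_i$ and $u_i$ are uniformly bounded and change value at a bounded number of indices. Then

$$E\exp\Big\{\imath T(y_n)+\frac\imath{\sqrt n}\sum_iu_i\xi_i\Big\}-\exp\Big\{-\frac{v_\delta(y_n)}{2n}\sum_it_i^2-\frac{\tau^2}{2n}\sum_iu_i^2\Big\}\to0.$$

To pass to the sample quantile, choose $\eta=\eta_n$ with

$$n\eta\to\infty,\qquad \eta/\delta\to0,\qquad \sqrt n\,\eta\to0 .$$

Put $y_j=q+j\eta$, $x_j=\sqrt n\,j\eta$, $\ell=\sqrt{n\eta}$, and

$$\nu_i(y)=\sum_{l=i}^n\big(1\{L_l\le y\}-\alpha\big).$$

Then $\hat q=\min\{y:\nu_1(y)\ge0\}$. Let $Z^\circ$ be a standard normal variable independent of the data, and define the index $J$ by

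$$\nu_1(y_{J-1})<\ell Z^\circ\le\nu_1(y_J),$$

with $J=\infty$ if there is no such index. Thus $y_J$ is a sample quantile whose rank has been slightly perturbed. It is used only in the proofs. We write $p_s$ for the $N(0,s^2)$ density.

**LEMMA 4:** Suppose that $\tau>0$. Fix $M\ge1$ and $0<\epsilon<1/6$. Let $m=\lfloor\epsilon n\rfloor$, $g_\epsilon=(1-\epsilon)g$, $\mathcal J=\{j:|x_j|\le M\}$, and

$$\pi_j=\sqrt n\,\eta\,g_\epsilon\,p_{\tau\sqrt\epsilon}\big(n^{-1/2}\nu_{m+1}(q)+g_\epsilon x_j\big).$$

Let $f_j$, $j\in\mathcal J$, be complex functions of observations $3m+1,\dots,n$ with $|f_j|\le1$. Then

$$\Big|E[f_J;J\in\mathcal J]-\sum_{j\in\mathcal J}E[f_j\pi_j]\Big|\le CM\sqrt\epsilon+o(1),$$

where $C$ does not depend on $M$ or $\epsilon$, and the $o(1)$ term is uniform in $(f_j)$.

No regularity of $f_j$ in $j$ is required. This is what allows bandwidths far below $n^{-1/2}$.

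Fix $b\ge1$, let $n$ run through multiples of $b$, and cut the run into $b$ consecutive batches of equal length. Let $\bar V_n^{(l)}$ be (2) with both sums restricted to batch $l$, *keeping the same $\hat q$ and $\delta_n$*. Let $Z_0,\dots,Z_b$ be independent standard normal variables, and put

$$q_n^*=q+\frac{\tau Z_0}{g\sqrt n}.$$

We write $X_n\approx Y_n$ if both sequences are tight and $Eh(X_n)-Eh(Y_n)\to0$ for every bounded continuous $h$.

**THEOREM 2:** Suppose that Assumptions 1, 2 and 4 hold, $\delta_n\to0$, and $n\delta_n\to\infty$. Then $\bar V_n$ is consistent, and

$$\sqrt{n\delta_n/b}\,\big(\bar V_n^{(l)}-V_{\delta_n}(\hat q)\big)_{l\le b}\approx\sigma_n(q_n^*)\,(Z_1,\dots,Z_b). \tag{9}$$

If also Assumption 3 holds and $n\delta_n^{2d+1}\to c<\infty$, then

$$\sqrt{n\delta_n}\,(\bar V_n-q')\approx\mu_\infty+\sigma_n(q_n^*)Z_1. \tag{10}$$

**PROOF:** Let the coefficients in (8) take a fixed value on each batch, and put $t^2=n^{-1}\sum t_i^2$. We first prove that

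$$Ee^{\imath T(\hat q)}-Ee^{-t^2v_\delta(q_n^*)/2}\to0. \tag{11}$$

By (6), $\operatorname{Var}\nu_1(y)\le Cn$ for every $y$. Moreover, $E\nu_1(y)\sim ng(y-q)$ as $y\to q$. Chebyshev's inequality gives

$$\hat q-q=O_p(n^{-1/2}),\qquad P(J\notin\mathcal J)\le CM^{-2}+o(1). \tag{12}$$

Suppose that $\tau=0$. Then $\operatorname{Var}\nu_1(q)=-2\sum_{k\ge1}\min(k,n)E\xi_0\xi_k=O(1)$. By Lemma 2, the numbers of visits to $(q-\eta,q]$ and $(q,q+\eta]$ tend to infinity in probability. Hence $P(|\hat q-q|>\eta)\to0$. Lemma 2 gives $T(\hat q)-T(q)=o_p(1)$, and (11) follows from Lemma 3. In Steps 1–4 we therefore assume that $\tau>0$.

*Step 1: rare events remain rare at $J$.* Let $B_j$, $j\in\mathcal J$, be events determined by the last $n-3m$ observations. Since $\pi_j\le C\sqrt n\,\eta/\sqrt\epsilon$, Lemma 4 gives

$$P(J\in\mathcal J,\ B_J)\le CM\epsilon^{-1/2}\max_{j\in\mathcal J}P(B_j)+CM\sqrt\epsilon+o(1). \tag{13}$$

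Assumption 4 and the index $J$ are unchanged by time reversal. So (13) also holds for events determined by the first $n-3m$ observations.

Suppose that all the $B_j$ are determined by the same half of the run, and that $\max_{j\in\mathcal J}P(B_j)\to0$ for every $M$. Let $n\to\infty$, then $\epsilon\to0$, then $M\to\infty$ in (12) and (13). It follows that $P(B_J)\to0$.

*Step 2: replacing $\hat q$ by $y_J$.* Let $B_j$ be the event that one of $(y_{j-2},y_{j-1}]$ and $(y_j,y_{j+1}]$ receives fewer than $gn\eta/4$ visits during the second half of the run. By Lemma 2, $P(B_j)\le C/(n\eta)$ for $j\in\mathcal J$. Also $\ell Z^\circ=o_p(n\eta)$. By Step 1, with probability tending to one,

$$\nu_1(y_{J-2})<0<\nu_1(y_{J+1}),\qquad\text{and hence}\qquad|\hat q-y_J|\le2\eta .$$

Split $T$ into the contributions of the two halves of the run. By Lemma 2, the oscillation of each on $[y_j-2\eta,y_j+2\eta]$ has $L^2$ norm $O(\eta/\delta)=o(1)$. Applying Step 1 to each half gives $T(\hat q)-T(y_J)=o_p(1)$.

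*Step 3: discarding the start of the run.* Write $T=T^-+T^+$, where $T^-$ contains the terms with $i\le3m$. By Lemma 2, $P(|T^-(y_j)|>\epsilon^{1/6})\le C\epsilon^{2/3}$. The time-reversed form of (13) gives

$$P\big(J\in\mathcal J,\ |T^-(y_J)|>\epsilon^{1/6}\big)\le CM\epsilon^{1/6}+o(1).$$

Combine this with (12), Step 2, and Lemma 4 for $f_j=e^{\imath T^+(y_j)}$. We obtain

$$\Big|Ee^{\imath T(\hat q)}-\sum_{j\in\mathcal J}E\big[e^{\imath T^+(y_j)}\pi_j\big]\Big|\le CM\epsilon^{1/6}+CM^{-2}+o(1). \tag{14}$$

*Step 4: evaluating the sum.* Let $t_\epsilon^2=\lim n^{-1}\sum_{i>3m}t_i^2=t^2+O(\epsilon)$. Take any sequence $j=j_n\in\mathcal J$, and pass to a subsequence on which $x_j$ and $v_\delta(y_j)$ converge. By Lemma 3, $T^+(y_j)$ and $n^{-1/2}\nu_{m+1}(q)$ converge jointly to independent centered normal variables. The second has variance $(1-\epsilon)\tau^2$. Since $p_{\tau\sqrt\epsilon}*p_{\tau\sqrt{1-\epsilon}}=p_\tau$,

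$$E\big[e^{\imath T^+(y_j)}\pi_j\big]=\sqrt n\,\eta\,\big\{e^{-t_\epsilon^2v_\delta(y_j)/2}g_\epsilon p_\tau(g_\epsilon x_j)+o(1)\big\}.$$

The sequence $j_n$ was arbitrary, so this holds uniformly in $j\in\mathcal J$.

The $x_j$ have spacing $\sqrt n\,\eta\to0$, and $v_\delta$ varies by $O(\eta/\delta)$ between neighboring grid points. The sum in (14) therefore equals

$$\int_{-M}^Me^{-t_\epsilon^2v_\delta(q+x/\sqrt n)/2}\,g_\epsilon p_\tau(g_\epsilon x)\,dx+o(1).$$

Letting $n\to\infty$, then $\epsilon\to0$, then $M\to\infty$ proves (11).

*Step 5: the ratio.* Let $T_l(y)$ be $(n\delta/b)^{-1/2}$ times the sum of $\bar\zeta_i(y)$ over batch $l$. Every subsequence has a further subsequence on which the bounded variables $v_\delta(q_n^*)$ converge in law. So (11) and Lévy's continuity theorem give

$$(T_l(\hat q))_{l\le b}\approx g\,\sigma_n(q_n^*)(Z_1,\dots,Z_b).$$

Define $T_l^0$ in the same way, with $D_i-q'$ replaced by $1$. The lemmas and Steps 1–4 apply unchanged, so $T_l^0(\hat q)=O_p(1)$. With $k_\delta(y)=\delta^{-1}EK_0(y)$, we have the identity

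$$\sqrt{n\delta/b}\,\big(\bar V_n^{(l)}-V_\delta(\hat q)\big)=\frac{T_l(\hat q)-(V_\delta(\hat q)-q')T_l^0(\hat q)}{k_\delta(\hat q)+(n\delta/b)^{-1/2}T_l^0(\hat q)}. \tag{15}$$

By (5) and (12), the denominator tends to $g$ and $V_\delta(\hat q)$ tends to $q'$ in probability. This proves (9) and consistency. Finally, Lemma 1 and (12) give $\sqrt{n\delta}(V_\delta(\hat q)-q')\to\mu_\infty$ in probability, which yields (10). □

**REMARK 3:** The theorem also holds for a run that agrees with the stationary one from an almost surely finite time onward. In that case $\nu_1$ and the kernel sums change by $O_p(1)$, uniformly in $y$. This is negligible compared with $n\eta$ when locating $\hat q$, and compared with $\sqrt{n\delta}$ in (15).

### 4.2. Asymptotic Normality

Let $\mathcal E_n=\sqrt{n\delta_n}(\bar V_n-V_{\delta_n}(\hat q))$. For $b\ge2$, let $S_b^2=(b-1)^{-1}\sum_l(\bar V_n^{(l)}-\bar V_n)^2$, and consider the interval

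$$\bar V_n\pm t_{b-1,1-\beta/2}\,S_b/\sqrt b, \tag{16}$$

where $t_{b-1,1-\beta/2}$ is a Student quantile. Using a fixed number of batches is a standard device; see [16] for quantiles. Here it matters that all batches share $\hat q$ and $\delta_n$, because they then share the random scale in (9).

**COROLLARY 1:** Suppose that Assumptions 1, 2 and 4 hold, $\delta_n\to0$, and $n\delta_n\to\infty$.

(a) $\mathcal E_n\Rightarrow N(0,\sigma^2)$ if and only if $\sigma_n^2(q_n^*)\to\sigma^2$ in probability.

(b) If $n\delta_n^2\to\infty$, then $\mathcal E_n\approx\sigma_n(q)Z_1$.

(c) $\mathcal E_n\Rightarrow N(0,\sigma_\infty^2)$ if, for every fixed $k\ge1$,

$$\sup_{y\in\mathcal N}P(|L_0-y|\le h,\ |L_k-y|\le h)=o(h)\quad\text{as }h\to0. \tag{17}$$

(d) If Assumption 3 holds, $n\delta_n^{2d+1}\to0$, and $1/\sigma_n(q_n^*)=O_p(1)$, then (16) covers $q'$ with probability tending to $1-\beta$.

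**PROOF:** The characteristic function of $\sigma_n(q_n^*)Z_1$ at $t$ is the Laplace transform of $\sigma_n^2(q_n^*)$ at $t^2/2$. This gives (a). Part (b) follows from the Lipschitz bound in Lemma 2.

For (c), restrict $\zeta_i(y)$ to the event $\{|D_i|\le R,\ |L_i-y|\le R\delta\}$. By (17), the restricted variables have covariance $o(\delta)$ at each fixed nonzero lag, uniformly in $y$. By (4) and the Cauchy–Schwarz inequality, so do the original variables. Assumption 4 controls the large lags, and (5) gives $\sigma_n(q_n^*)\to\sigma_\infty$ in probability.

For (d), $\bar V_n$ is a weighted average of the $\bar V_n^{(l)}$ with weights tending to $1/b$. Along any subsequence on which $\sigma_n(q_n^*)$ converges in law, its limit is positive and cancels from $\sqrt b(\bar V_n-q')/S_b$. What remains has the $t_{b-1}$ law. □

Condition (17) says that visits to a small window do not cluster. It holds whenever each pair $(L_0,L_k)$ has a bounded density.

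### 4.3. Mixing Without a Rate

For the bandwidths considered in [1], the rate condition on $\phi$ can be removed altogether. We use the following theorem of Utev [17]. Consider a triangular array of centered, square-integrable variables whose $\phi$-mixing coefficients tend to zero uniformly over the rows. If the rows are normalized so that their sums have variance one and Lindeberg's condition holds, then the row sums converge in law to $N(0,1)$.

**THEOREM 3:** Suppose that Assumptions 1–3 hold, $\phi(k)\to0$, $n\delta_n^{2d+1}\to c<\infty$, and $\delta_n\ge n^{-1/2+\epsilon_0}$ for some $\epsilon_0>0$ and all large $n$. Let $\Sigma_n^2=(g^2n\delta_n)^{-1}\operatorname{Var}\sum_{i=1}^n\zeta_i(q)$, and suppose that $\liminf\Sigma_n>0$. Then

$$\Sigma_n^{-1}\big[\sqrt{n\delta_n}(\bar V_n-q')-\mu_\infty\big]\Rightarrow N(0,1).$$

If $c=0$, the coverage probability of (16) tends to $1-\beta$.

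**PROOF:** Decrease $\epsilon_0$ so that also $\delta_n\le n^{-\epsilon_0}$ for large $n$, and put $\epsilon=\epsilon_0/8$. We start with Ibragimov's doubling argument [15]. For centered $Y_i=f(L_i,D_i)$, let $u_N=\|\sum_{i=1}^NY_i\|_2$. Inserting a gap of length $k$ and using (7) gives

$$u_{2N}\le\big(2+4\sqrt{\phi(k)}\big)^{1/2}u_N+2ku_1 .$$

Choose $k$ large, iterate, and expand $N$ in binary. This yields $u_N\le CN^{1/2+\epsilon}u_1$, with $C$ independent of $f$.

Put $\eta=n^{-1/2+2\epsilon}$. Chebyshev's inequality now gives $P(|\hat q-q|>\eta)\to0$ and $T_l^0(q)=O_p(n^\epsilon)$. As in the proof of Lemma 2, the oscillations of $T_l$ and $T_l^0$ on $[q-\eta,q+\eta]$ are $O_p(n^\epsilon\eta/\delta)=o_p(1)$. Since $\sqrt{n\delta}\,\eta\to0$, Lemma 1 and (15) give

$$\sqrt{n\delta/b}\,(\bar V_n^{(l)}-q')=\mu_\infty/\sqrt b+(g^{-1}+o_p(1))T_l(q)+o_p(1).$$

The $T_l(q)$ have a common variance, which is bounded away from zero by Minkowski's inequality. Lindeberg's condition follows from (4). By Utev's theorem, each standardized $T_l(q)$ is asymptotically $N(0,1)$.

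Deleting the last $\lfloor n^{1/4}\rfloor$ terms of each batch changes $T_l(q)$ by $o(1)$ in $L^2$. Since $\phi(k)\to0$, the batches are asymptotically independent. Taking $b=1$ proves the first claim, and $b\ge2$ proves the second. □

## 5. SELECTION OF $\delta_n$

The bandwidth conditions in Theorem 2 and Corollary 1(b) cannot be weakened. To show this, let $K$ be the standard normal density, and let $L$ and $D$ be independent standard normal variables. This is the model $L(\theta)=L+\theta D$ at $\theta=0$. It satisfies every assumption of [1] on the kernel and the marginal law, and $q'=V_\delta(y)=0$.

**THEOREM 4:** For this kernel and marginal law, and $\delta_n\to0$, the following hold.

(a) If the observations are independent and $\liminf n\delta_n<\infty$, then $\bar V_n$ is not consistent.

(b) There is a stationary 1-dependent sequence such that $\sqrt{n\delta_n}\,\bar V_n$ converges to a non-normal law whenever $n\delta_n\to\infty$ and $n\delta_n^2\to\lambda<\infty$. For $\lambda=0$, the limit is the equal mixture of $N(0,\sigma_\infty^2/2)$ and $N(0,3\sigma_\infty^2/2)$.

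(c) For every bandwidth sequence with $n\delta_n\to\infty$, there is a stationary 1-dependent sequence for which $\sqrt{n\delta_n}\,\bar V_n$ has no limit in distribution.

**PROOF:** (a) Given the $L_i$, the estimator is centered normal with variance at least $K(0)^2/(\sum_iK_i(\hat q))^2$. Let $\Phi$ be the standard normal distribution function. Given $\hat q$, the other $n-1$ observations have densities bounded by $1/\min\{\Phi(\hat q),1-\Phi(\hat q)\}$. Hence $\sum_iK_i(\hat q)=O_p(1+n\delta_n)$. Along a subsequence with $n\delta_n$ bounded, the conditional variance is bounded away from zero in probability.

For (b) and (c), let $X_i,Y_i$ be standard normal variables and $B_i$ fair $\{0,1\}$-valued coins, all independent. For a Borel function $\chi:\mathbb R\to\{-1,1\}$, put

$$L_i=X_{i+B_i},\qquad D_i=\chi(L_i)^{B_i}\,Y_{i+B_i}.$$

Random repetition of this kind is a familiar way of producing clusters in extreme value theory. The sequence is stationary and 1-dependent, and it has the required marginal law.

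Observations $0$ and $1$ use the same index exactly when $B_0=1$ and $B_1=0$. This gives $\tau^2=\frac32\alpha(1-\alpha)$ and

$$v_\delta(y)=\int K(u)^2g_0(y-\delta u)\big[1+\tfrac12\chi(y-\delta u)\big]du.$$

Let $U$ be independent of $Z_0$, with density $K^2/\int K^2$ and distribution function $H$. Then

$$\sigma_n^2(q_n^*)=\sigma_\infty^2\big\{1+\tfrac12E[\chi(q_n^*-\delta_nU)\mid Z_0]\big\}+o_p(1). \tag{18}$$

(b) Take $\chi=1$ on $[q,\infty)$ and $\chi=-1$ elsewhere. The factor in braces becomes $\frac12+H\big(\tau Z_0/(g\sqrt n\,\delta_n)\big)$. It has a nonconstant limit, which for $\lambda=0$ takes the values $1/2$ and $3/2$ with equal probability. Apply Theorem 2 and Corollary 1(a).

(c) Let $r_n=\delta_n+n^{-1/2}$. Choose $n_k$ increasing so fast that the sets $\{x:r_{n_k}/k<|x-q|\le kr_{n_k}\}$ are disjoint. Let $\chi=(-1)^k$ on the $k$-th set and $\chi=1$ elsewhere.

The variables $(q_n^*-\delta_nU-q)/r_n$ are tight and have uniformly bounded densities. So $\chi(q_{n_k}^*-\delta_{n_k}U)=(-1)^k$ with probability tending to one. By (18) and Theorem 2, the limit is $N(0,3\sigma_\infty^2/2)$ along even $k$ and $N(0,\sigma_\infty^2/2)$ along odd $k$. □

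**REMARK 4:** With $\delta_n=n^{-1/5}$ or $n^{-1/3}$, part (c) meets all the hypotheses of [1, Theorem 4] and contradicts its conclusion. The variance ratio $\beta_n$ in [1, Section 4.2] is bounded, but it need not converge. Corollary 1(b) is the corrected statement. The interval (16) remains valid in the examples of (b) and (c), because they have no bias and (18) keeps the scale away from zero.

## 6. A QUEUEING EXAMPLE

The steady-state example of [1] is the $M/M/1$ queue. Its interarrival times $A_i$ have mean $\theta_1$, and its service times $S_i$ have mean $\theta_2<\theta_1$. The sojourn time and its derivative in $\theta_2$ satisfy

$$L_i=W_i+S_i,\qquad D_i=H_i+S_i/\theta_2,$$

where $W_i=(L_{i-1}-A_i)^+$ and $H_i=D_{i-1}1\{W_i>0\}$.

For fixed $k$, as $x\to\infty$, we have $P(L_k>x/2\mid L_0>x)\to1$ and $P(L_k>x/2)\to0$. Hence $\phi(k)=1$ for all $k$, and the example lies outside the hypotheses of [1]. We check ours, with the normal kernel.

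If customers $1,\dots,k$ all wait, then $L_0+S_1+\dots+S_{k-1}>A_1+\dots+A_k$. By Chernoff's bound, this has probability at most $C\rho^k$ for some $\rho<1$. It follows that $D_i$ and $H_i$ have moments of all orders. Now start a second queue empty at customer $1$, with the same inputs. It is independent of $\mathcal F_0$, and its output agrees with the stationary output from the first $i\ge1$ with $W_i=0$. Thus $a(k)\le C\rho^k$.

The service time $S_i$ is independent of $(W_i,H_i)$. Writing $f_S$ for its density,

$$g_0(t)E[D^j\mid L=t]=E\big[(H_0+(t-W_0)/\theta_2)^jf_S(t-W_0)\big].$$

For every integer $j\ge0$ this function is bounded. It is continuous on $t>0$, since $W_0$ has no positive atom. So Assumption 1 holds. The sojourn time is exponential with rate $\lambda=1/\theta_2-1/\theta_1$, and (1), applied at every level, gives $g_1(t)=\theta_2^{-2}te^{-\lambda t}$. So Assumption 3 holds with $d=2$.

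Integrating over $S_0$ shows that $Ew_0^4$ and $E[(1+D_0)w_0]$ are at most $C\delta$. Integrating over $S_k$ and using $H_k\le D_0+\theta_2^{-1}\sum_{0<i<k}S_i$ gives

$$Ew_0w_k\le C\delta\,E[w_0(1+H_k)]\le Ck\delta^2 .$$

Together with (6) for $p=r=4$, this yields, for $\delta\le1$,

$$c_\delta(k)\le C\min\big\{k\delta,\sqrt{a(k)/\delta}\big\}\le Ck^{1/2}a(k)^{1/4}.$$

So Assumption 4 holds. The same two integrations bound the probability in (17) by $Ch^2$. Therefore, whenever $n\delta_n\to\infty$ and $n\delta_n^5\to c<\infty$,

$$\sqrt{n\delta_n}(\bar V_n-q')\Rightarrow\mu_\infty+\sigma_\infty N(0,1).$$

The limit is the same as for independent observations. By Remark 3, it also holds for a queue started empty.

## 7. CONCLUSIONS

Under Assumptions 1, 2 and 4, the centered kernel estimator is asymptotically a normal scale mixture whenever $\delta_n\to0$ and $n\delta_n\to\infty$. The scale is the local long-run standard deviation, evaluated at a Gaussian stand-in for the sample quantile. It may oscillate with $n$, and it may remain random unless $n\delta_n^2\to\infty$. When the bias is negligible and the scale is nondegenerate, batching with a common quantile and bandwidth gives valid intervals in both situations. The bandwidth conditions are sharp. We do not claim that the mixing rate in Assumption 4 is.

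## APPENDIX

**PROOF OF LEMMA 1:** We have $V_\delta(y)-q'=E\zeta_0(y)/EK_0(y)$. Fix a small $h>0$. The event $|L_0-y|>h$ contributes $o(\delta^d)$ to $\delta^{-1}E\zeta_0(y)$, because $|u|^{d+1}K(u)\to0$. The rest is $\int_{|u|\le h/\delta}K(u)G(y-\delta u)du$.

Expand $G$ about $y$ to order $d$, and note that $\delta^j\int_{|u|>h/\delta}|u|^j|K(u)|du=o(\delta^d)$ for $j\le d$. Dominated convergence gives

$$\delta^{-1}E\zeta_0(y)=G(y)+g\mu_d\delta^d+o(\delta^d).$$

Since $G(q)=0$, we have $G(y)=O(|y-q|)$. Now use (5). □

**PROOF OF LEMMA 2:** Let $Y_i$ be a function of $(L_i,D_i)$ with $|Y_i|\le Cw_i(y)$. By (3) and $\sum_kc_\delta(k)\le C$,

$$\operatorname{Var}\sum_it_iY_i\le C\delta\sum_it_i^2. \tag{19}$$

This gives the first bound. Applied to indicators, with $|I|$ in place of $\delta$, it gives the bound for the number of visits.

The function $T$ is absolutely continuous. Its derivative is $\delta^{-1}$ times the sum (8) with $K'$ in place of $K$, so (19) gives $\|T'(x)\|_2\le C/\delta$. The oscillation on $I$ is at most $\int_I|T'(x)|dx$, and Minkowski's inequality gives the second bound.

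Finally, for fixed $\delta$ and $t_i\equiv1$, $\|T(y)\|_2\to\sqrt{v_\delta(y)}$ as the number of terms tends to infinity. The Lipschitz bound follows from the second bound. □

**PROOF OF LEMMA 3:** We use a standard recursion for characteristic functions; compare Rio [12] and Neumann [18]. Put $e_i=1+w_i(y_n)/\sqrt\delta$ and $\gamma_n(k)=c_\delta(k)+\sqrt{a(k)}$.

Let $U$ be $\mathcal F_i$-measurable and $W$ be $\mathcal G_{i+k}$-measurable, with $|U|\le e_i$ and $|W|\le e_{i+k}$. Split each into a part bounded by $1$ and a part bounded by the corresponding $w/\sqrt\delta$. Then (3), (6) and the definition of $c_\delta$ give

$$|\operatorname{Cov}(U,W)|\le C\gamma_n(k). \tag{20}$$

By Assumption 4,

$$\sum_{k\ge1}\gamma_n(k)\le C,\qquad \lim_{R\to\infty}\limsup_n\sum_{k>R}\gamma_n(k)=0. \tag{21}$$

Let $S_n=T(y_n)+n^{-1/2}\sum u_i\xi_i$. At any fixed lag, the covariance of $\zeta_i/\sqrt\delta$ and $\xi_l$ is $O(\sqrt\delta)$ by (3). Changes in the coefficients affect only a bounded number of pairs at that lag. So (20) and (21) give

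$$\operatorname{Var}S_n=v_\delta(y_n)\,n^{-1}\sum t_i^2+\tau^2n^{-1}\sum u_i^2+o(1).$$

It remains to show that $Ee^{\imath S_n}-e^{-\operatorname{Var}S_n/2}\to0$.

Replace $\zeta_i$ by $\zeta_i1\{|D_i|\le(n\delta)^{1/4}\}$ and recenter. By (4), the discarded terms have second moment $o(\delta)$. By (20) and (21), their contribution to $S_n$ tends to zero in $L^2$. We may thus assume that $S_n=\sum_{i=1}^nX_i$, where $X_i$ is a centered function of $(L_i,D_i)$ and

$$|X_i|\le\min\{\epsilon_n,\ Ce_i/\sqrt n\},\qquad\epsilon_n\to0.$$

Let $S_k=\sum_{i=1}^kX_i$, $P_k=e^{\imath S_k}$ and $\psi_k=EP_k$. Write $P_{l-1}-1$ as the sum of its increments, and use $|P_i-P_{i-1}|\le|X_i|$ and (20). This gives

$$|\operatorname{Cov}(P_{l-1},W)|\le C/n\quad\text{if $W$ is $\mathcal G_l$-measurable and }|W|\le|X_l|. \tag{22}$$

Taylor's formula and (22) with $W=X_k^2/\epsilon_n$ yield

$$\psi_k-\psi_{k-1}=\imath E[X_kP_{k-1}]-\tfrac12EX_k^2\,\psi_{k-1}+O(\epsilon_n/n).$$

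In particular, $|\psi_k-\psi_{k-1}|\le C/n$. Since $|P_l-P_{l-1}-\imath X_lP_{l-1}|\le\epsilon_n|X_l|$, (20) also gives

$$E[X_kP_{k-1}]=\imath\sum_{l<k}E[X_kX_lP_{l-1}]+O(\epsilon_n/n).$$

Consider $E[X_kX_lP_{l-1}]-E[X_kX_l]\psi_{k-1}$. By (20), its modulus is at most $C\gamma_n(k-l)/n$. By (22) with $W=X_kX_l/\epsilon_n$, it is also at most $C\epsilon_n/n+C(k-l)/n^2$. Use the second bound for $k-l\le R$ and the first for $k-l>R$. By (21), the sum over $l$ is $o(1/n)$, uniformly in $k$. Therefore

$$\psi_k=(1-\Delta_k/2)\psi_{k-1}+o(1/n),\qquad \Delta_k=\operatorname{Var}S_k-\operatorname{Var}S_{k-1}=O(1/n).$$

Iterating from $\psi_0=1$ completes the proof. □

**PROOF OF LEMMA 4:** We replace the first $m$ observations, one at a time, by Gaussian perturbations of the rank.

*Smoothing bounds.* For a nondecreasing function $\nu$ and $s\ge1$, define

$$F(x;\nu)=\sum_{j\in\mathcal J}f_j1\{\nu(y_{j-1})<x\le\nu(y_j)\},\qquad \Psi_s^r(\nu)=\int F(x;\nu)\,p_s^{(r)}(x)\,dx .$$

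The intervals are disjoint, so $|F|\le1$ and $|\Psi_s^r|\le Cs^{-r}$ for $r\le3$. The quantity $\Psi_s^r(\nu)$ is the $r$-th derivative at $0$ of $z\mapsto\Psi_s^0(\nu+z)$. Moreover,

$$E[f_J;J\in\mathcal J]=E\Psi_\ell^0(\nu_1).$$

Suppose that a point $z\in(y_{j-1},y_j]$ is added, giving $\nu^+=\nu+1_{[z,\infty)}$, and put $x^\circ=\nu(y_{j-1})$. Then $F(x;\nu^+)=F(x;\nu)$ for $x\le x^\circ$, and $F(x;\nu^+)=F(x-1;\nu)$ for $x>x^\circ+1$. Hence

$$|\Psi_s^r(\nu^+)-\Psi_s^r(\nu)|\le\|p_s^{(r)}\|_\infty+\|p_s^{(r+1)}\|_1\le Cs^{-r-1}.$$

Subtracting the constant $\alpha$ has an effect of the same order. With $A_l^r=\Psi_s^r(\nu_l)$, we obtain

$$|A_l^r-A_{l+1}^r|\le Cs^{-r-1},\qquad r=0,1,2. \tag{23}$$

Let $I_l=1\{|L_l-q|\le2M/\sqrt n\}$ and $\omega=EI_l\le CM/\sqrt n$. If $I_l=0$, then $\nu_l=\nu_{l+1}+\xi_l$ at every grid point appearing in $F$. Use Taylor's formula when $I_l=0$ and (23) when $I_l=1$. This gives

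$$A_l^0=A_{l+1}^0+\xi_lA_{l+1}^1+\tfrac12\xi_l^2A_{l+1}^2+O(s^{-3}+I_ls^{-1}), \tag{24}$$

$$A_l^1=A_{l+1}^1+\xi_lA_{l+1}^2+O(s^{-3}+I_ls^{-2}). \tag{25}$$

For $l\le3m+1$, the variable $A_l^r$ is $\mathcal G_l$-measurable.

*One replacement.* Put $s_i^2=\ell^2+i\tau^2$. Fix $1\le i\le m$ and take $s=s_{i-1}$. For large $n$ we have $s^2\le Cm$, and so

$$\sum_{k\ge m}a(k)\le C/m\le Cs^{-2}. \tag{26}$$

For $0\le k\le m$, let

$$R_k=E[\xi_i\xi_{i+k}A_{i+k+1}^2]-E[\xi_0\xi_k]\,EA_{i+1}^2 .$$

We bound $R_k$ in two ways. For $k\ge1$, since $E\xi_i=0$, (6) bounds each of its two terms by $Ca(k)s^{-2}$. For the second bound, write

$$A_{i+k+1}^2=\sum_{l=i+k+1}^{3m}(A_l^2-A_{l+1}^2)+A_{3m+1}^2 .$$

By (6), (23) and (26),

$$|\operatorname{Cov}(\xi_i\xi_{i+k},A_{i+k+1}^2)|\le Cs^{-3}\sum_{l\ge1}a(l)+Ca(m)s^{-2}\le Cs^{-3}.$$

Also, for $k\ge1$,

$$|E\xi_0\xi_k|\,|EA_{i+k+1}^2-EA_{i+1}^2|\le Cka(k)s^{-3}\le Cs^{-3}.$$

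Thus $|R_k|\le Cs^{-3}$ for all $0\le k\le m$. The geometric mean of the two bounds gives $|R_k|\le C\sqrt{a(k)}\,s^{-5/2}$ for $k\ge1$, and hence

$$\sum_{k=0}^m|R_k|\le Cs^{-5/2}. \tag{27}$$

Next,

$$E[\xi_iA_{i+1}^1]=\sum_{k=1}^mE[\xi_i(A_{i+k}^1-A_{i+k+1}^1)]+E[\xi_iA_{i+m+1}^1].$$

The last term is $O(a(m)/s)=O(s^{-3})$. The remainder in (25) at $l=i+k$ is $\mathcal G_{i+k}$-measurable. Its $L^2$ norm is at most $C(s^{-3}+\sqrt\omega\,s^{-2})\le C(s^{-3}+\omega/s)$. By (6), its covariance with $\xi_i$ is at most $C\sqrt{a(k)}\,(s^{-3}+\omega/s)$ in modulus. Summing over $k$ and using (26) and (27), we get

$$E[\xi_iA_{i+1}^1]=\sum_{k\ge1}E[\xi_0\xi_k]\,EA_{i+1}^2+O(s^{-5/2}+\omega/s).$$

Substitute this and the bound on $R_0$ into the expectation of (24):

$$EA_i^0=EA_{i+1}^0+\tfrac12\tau^2EA_{i+1}^2+O(s^{-5/2}+\omega/s).$$

On the other hand, $p_{s_i}=p_s*p_\tau$, so Taylor's formula gives

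$$\Psi_{s_i}^0(\nu_{i+1})=A_{i+1}^0+\tfrac12\tau^2A_{i+1}^2+O(s^{-3}).$$

Subtracting and summing over $i\le m$ yields

$$\big|E\Psi_\ell^0(\nu_1)-E\Psi_{s_m}^0(\nu_{m+1})\big|\le C\sum_{i=0}^{m-1}\big(s_i^{-5/2}+\omega/s_i\big)\le C\ell^{-1/2}+CM\sqrt\epsilon. \tag{28}$$

*Linearizing the remaining counts.* Now let $\nu=\nu_{m+1}$ and $s=s_m\sim\tau\sqrt{\epsilon n}$. Put

$$\bar\nu(y)=\nu(q)+(n-m)g(y-q),\qquad \Gamma=\sum_{j\in\mathcal J}\big|\nu(y_j)-\nu(y_{j-1})-(n-m)g\eta\big|.$$

By Lemma 2 and the continuity of $g_0$ at $q$, each summand has mean $O(\sqrt{n\eta})+o(n\eta)$, uniformly in $j$. Since $|\mathcal J|\,n\eta=O(\sqrt n)$, we get $E\Gamma=o(\sqrt n)$. Also $|\nu-\bar\nu|\le\Gamma$ at all the grid points involved. Consequently,

$$\sum_{j\in\mathcal J}\Big|\int_{\nu(y_{j-1})}^{\nu(y_j)}p_s(x)dx-(n-m)g\eta\,p_s(\bar\nu(y_j))\Big|\le\frac{C\Gamma}s+\frac{C|\mathcal J|\,n\eta\,(\Gamma+n\eta)}{s^2},$$

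and the right side has mean $o(1)$.

Finally, $m/n\to\epsilon$ and $s/\sqrt n\to\tau\sqrt\epsilon$. So $(n-m)g\eta\,p_s(\bar\nu(y_j))=\pi_j+o(\sqrt n\,\eta)$, uniformly in $j\in\mathcal J$ and in the data. Hence

$$E\Psi_{s_m}^0(\nu_{m+1})=\sum_{j\in\mathcal J}E[f_j\pi_j]+o(1).$$

Together with (28) and $\ell\to\infty$, this proves the lemma. □
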